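# Randomized Local Model Order Reduction for Analytic Nonlinear Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized range finder of Buhr and Smetana builds local reduced spaces from solutions with Gaussian boundary data. Its a priori error bound requires a linear transfer operator. We extend the bound to nonlinear operators that are holomorphic and bounded on a complex neighbourhood of the unit ball of the source space. Two Gaussian data serve as the real and imaginary parts of one boundary condition. If the singular values of the resulting snapshot distribution are $O(j^{-\alpha})$ with $\alpha>1/2$, then after $n$ local solves the expected worst-case error over the unit ball is $O(n^{-\alpha})$. Neither a power nor a logarithm is lost. A variant that splits off a linear part contains the original bound, and a probabilistic stopping rule certifies the worst-case error. For real Gaussian data with random amplitude we determine the trade-off between oversampling and the exponent in the bound, and show that it is exponentially worse. We verify the hypothesis for monotone semilinear elliptic equations with analytic nonlinearity.

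## 1. Introduction

Localized model order reduction approximates the solution of a partial differential equation (PDE) on a subdomain $\Omega_{in}$ from a small precomputed space. The global solution is unknown when this space is built. One therefore approximates the whole range of the *transfer operator* $T$, which sends boundary data on a larger domain $\Omega$ to the local solution on $\Omega_{in}$.

For linear PDEs the best spaces are spanned by left singular vectors of $T$ [3, 19]. Buhr and Smetana showed that the span $R^n$ of $n\ge4$ solutions with Gaussian boundary data is almost as good. Their main result [6, Proposition 3.2], which builds on [13], is

$$
\mathbb E\|T-P_{R^n}T\|\le\sqrt{\kappa(M_R)\kappa(M_S)}\;\mathcal B_n(T),\tag{1.1}
$$

$$
\mathcal B_n(T):=\min_{\substack{k+p=n\\k,p\ge2}}\Big[\Big(1+\sqrt{\tfrac{k}{p-1}}\Big)s_{k+1}+\frac{e\sqrt n}{p}\Big(\sum_{j>k}s_j^2\Big)^{1/2}\Big].
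$$

Here $s_j$ are the singular values of $T$, and $\kappa(M_S),\kappa(M_R)$ are the condition numbers of the Gram matrices of the source and range spaces.

The linear theory has since been refined considerably. There are improved expectation bounds [21], minimax and asymptotically exact results [9, 2], an infinite-dimensional formulation [16], and sharp estimates for the equivalent problem on random sections of ellipsoids [14, 12]. These results rely on linearity, which makes the snapshots Gaussian. The nonlinear case is left open in [6, Section 5]. Smetana and Taddei [20] train local spaces for nonlinear elliptic PDEs with random boundary data and control the error a posteriori. We know of no a priori counterpart of (1.1) in that setting.

In this paper we replace linearity by the assumption that $T$ is holomorphic and bounded near the unit ball of the source space. Let $\sigma_j$ be the singular values of the snapshot distribution; for linear $T$ they are proportional to $s_j$. We prove the following.

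- With complex Gaussian data, the worst-case error is bounded with high probability by a weighted geometric mean of the supremum bound of $T$ and the quantities $\sigma_{k+1}+(n^{-1}\sum_{j>k}\sigma_j^2)^{1/2}$ (Theorem 3.1). Every algebraic rate faster than $j^{-1/2}$ is inherited exactly (Corollary 3.2).
- After splitting off a linear part, the bound contains (1.1) as the case of vanishing nonlinearity (Corollary 3.3).
- A test on independent snapshots certifies the worst-case error (Proposition 3.6).
- For a fixed sampling amplitude, lowering the loss in the exponent to $\omega$ requires an oversampling factor $\exp(\Theta(\omega^{-2}))$ with our real sampling rule (Theorem 3.7). With complex data a factor $O(\omega^{-4})$ suffices.

The closest related results concern reduced bases. Greedy selection inherits the decay rate of the Kolmogorov widths [4], and this can be shown through an inequality for geometric means [8]. It requires a search over the solution set at each step. Cohen, Dahmen, DeVore and Nichols [7] search random training sets of polynomial size, with some loss in the rate. Independent samples attain nearly the worst-case rates of certain classes of holomorphic maps [1], and give the rate $\exp(-cn^{1/p})$ for analytic maps of $p$ parameters [23, Theorem 3.1]. Our bound needs no selection and follows the spectrum of the individual operator.

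Several ingredients are borrowed. Lemma 3.4 adapts the small-ball method [15]. Restricting to lines is the usual route to dimension-free estimates for analytic functions [18]. That nested spaces can be tested without a union bound is observed in [24].

We do not sharpen the linear results cited above. Our oversampling constant is large when the neighbourhood of holomorphy is thin. For nonlinear $T$ we do not claim that $\sigma_j$ is comparable to the Kolmogorov widths of the image of the real unit ball.

Section 2 fixes the setting. Section 3 contains the algorithm and its analysis, Section 4 treats semilinear equations, and Section 5 concludes.

## 2. Local approximation spaces for nonlinear transfer operators

Let $X$ be a real separable Banach space of boundary data and $R$ a real separable Hilbert space of local solutions. Their complexifications are $X_{\mathbb C}$ and $R_{\mathbb C}$, and the inner product of $R$ is extended bilinearly.

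Let $g$ be a nonzero centred Gaussian vector in $X$, and put $\ell:=\mathbb E\|g\|_X$. The *source space* $S\subset X$ is the Cameron–Martin space of $g$, with closed unit ball $B_S$. In a finite element setting, $g$ has standard normal coefficients in an $S$-orthonormal basis, and $X$ is the same space with a second norm, such as the maximum norm.

For $h\in S$, the law of $g+h$ has a density with respect to the law of $g$, and the $L^2$-norm of this density is $e^{\|h\|_S^2/2}$ [5, Section 2.4]. By the Cauchy–Schwarz inequality,

$$
\mathbb P(g+h\in B)\le e^{\|h\|_S^2/2}\,\mathbb P(g\in B)^{1/2}\quad\text{for all Borel sets }B.\tag{2.1}
$$

**Assumption 2.1.** The map $T:X_{\mathbb C}\to R_{\mathbb C}$ is Borel and sends $X$ to $R$. It is holomorphic and satisfies $\|T\|\le M$ on

$$
\mathcal O:=\{x+\zeta:\ x\in B_S,\ \zeta\in X_{\mathbb C},\ \|\zeta\|<r\}.
$$

An amplitude $0<\varrho\le1$ with $4\varrho\ell\le r$ is fixed. Outside $\mathcal O$ the values of $T$ are arbitrary, for instance zero, provided that the snapshots below have a finite second moment.

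Bounded linear operators satisfy this assumption for every $r$. We measure a finite-dimensional space $V\subset R$ by

$$
\mathcal E(V):=\sup_{x\in B_S}\|T(x)-P_VT(x)\|,
$$

which equals $\|T-P_VT\|$ for linear $T$. Always $\mathcal E(V)\le M$. With $f_y:=(y,T(\cdot))$ we have

$$
\mathcal E(V)=\sup\{|f_y(x)|:\ x\in B_S,\ y\in R,\ y\perp V,\ \|y\|\le1\}.\tag{2.2}
$$

Let $g'$ be an independent copy of $g$. A *snapshot* is

$$
Y=T(\xi),\qquad \xi=\varrho\,(g+ig').
$$

Denote by $\sigma_1^2\ge\sigma_2^2\ge\dots$ the eigenvalues of $\mathbb E(\operatorname{Re}Y\otimes\operatorname{Re}Y+\operatorname{Im}Y\otimes\operatorname{Im}Y)$, continued by zeros if necessary. They describe the proper orthogonal decomposition with infinitely many snapshots:

$$
\sum_{j>k}\sigma_j^2=\min_{V\subset R,\ \dim V\le k}\mathbb E\|Y-P_VY\|^2.\tag{2.3}
$$

For linear $T$ we have $\sigma_j=\sqrt2\,\varrho\,s_j$. Our benchmark is

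$$
\Sigma_{k,n}:=\sigma_{k+1}+\Big(\frac1n\sum_{j>k}\sigma_j^2\Big)^{1/2}.
$$

In the linear case, $\Sigma_{k,n}/\varrho$ has the order of the bracket in $\mathcal B_n$ whenever $n\ge2k$.

## 3. Approximating the range of a nonlinear operator by random sampling

### 3.1. An adaptive range finder with complex boundary data

For independent snapshots $Y_i=T(\varrho(g_i+ig_i'))$, define

$$
R^n:=\operatorname{span}\{\operatorname{Re}Y_i,\ \operatorname{Im}Y_i:\ i\le n\}\subset R.
$$

This is a real space of dimension at most $2n$. For linear $T$, each snapshot supplies two independent Gaussian samples of the range, as in [6].

**Algorithm 1.** The inputs are $0<\mathtt{tol}\le M$ and a failure probability $0<\delta<1$.

1. Set $\lambda=\log(eM/\mathtt{tol})$ and $n_t=\lceil4e^{1/\varrho^2}\lambda^2\log(1/\delta)\rceil$.
2. Draw test snapshots $Y_1',\dots,Y_{n_t}'$, independent of each other and of the $Y_i$.
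3. For $n=0,1,2,\dots$, return $R^n$ as soon as $\max_l\|Y_l'-P_{R^n}Y_l'\|\le\mathtt{tol}/e$.

The algorithm only evaluates $T$. It needs no derivative and no adjoint. In the a priori analysis, $n$ is a fixed number of steps.

### 3.2. A probabilistic a priori error bound

Let $c_0\ge1$ be the absolute constant of Lemma 3.4 below, and put

$$
\Lambda:=64c_0^2\,e^{2/\varrho^2},\qquad m:=\lfloor n/\Lambda\rfloor,\qquad u_j:=(j/m)^{1/4}.
$$

**Theorem 3.1.** Let Assumption 2.1 hold and let $1\le k\le m$. With probability at least $1-4e^{-k}$,

$$
\mathcal E(R^n)\le\Theta_k:=30\sqrt\Lambda\;M^{u_k}\prod_{j=k}^{m-1}\Sigma_{j,n}^{\,u_{j+1}-u_j}.\tag{3.1}
$$

Consequently $\mathbb E\,\mathcal E(R^n)\le\Theta_k+4Me^{-k}$.

The exponents in (3.1) sum to one. Dimensions and discretizations affect the constant $\Lambda$ only through the admissible amplitude $\varrho$. If $r\ge4\ell$, we may take $\varrho=1$, and $\Lambda$ is then an absolute constant.

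**Corollary 3.2.** Let Assumption 2.1 hold and let $A\ge M$.

(a) Let $1\le k\le m$ and $\omega=(k/m)^{1/4}$. With probability at least $1-4e^{-k}$,
$$\mathcal E(R^n)\le30\sqrt\Lambda\,M^\omega\,\Sigma_{k,n}^{1-\omega}.$$
If $\Sigma_{k,n}>0$ and $m\ge k\log^4(e+M/\Sigma_{k,n})$, the right-hand side is at most $82\sqrt\Lambda\,\Sigma_{k,n}$.

(b) If $\sigma_j\le Aj^{-\alpha}$ for all $j$, with $\alpha>1/2$, then
$$\mathbb E\,\mathcal E(R^n)\le C(\alpha,\varrho)\,A\,n^{-\alpha}.$$

(c) If $\sigma_j\le Ae^{-cj^\beta}$ for all $j$, with $c>0$ and $0<\beta\le1$, then
$$\mathbb E\,\mathcal E(R^n)\le C'Ae^{-c'n^\beta},$$
where $C',c'>0$ depend only on $c,\beta,\varrho$.

The rate in (b) cannot be improved. Already for linear $T$, every space of dimension $2n$ has error at least $s_{2n+1}$.

It can be useful to split off a linear part $L$, such as the transfer operator of the linearized PDE.

**Corollary 3.3.** Let $X=S$ as finite-dimensional vector spaces, and let $L:S\to R$ be linear. Suppose that $T-L$ satisfies Assumption 2.1, and form $M$, $\Theta_k$ and $R^n$ for $T-L$. Put $\tilde R^n=R^n+\operatorname{span}\{Lg_1,\dots,Lg_n\}$. For $n\ge4$, the error of $\tilde R^n$ for $T$ satisfies

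$$
\mathbb E\,\mathcal E(\tilde R^n)\le\mathcal B_n(L)+\min\Big\{M,\ \min_{1\le k\le m}\big(\Theta_k+4Me^{-k}\big)\Big\}.
$$

To recover (1.1), take $T=L$ and $M=0$. Let $g$ have independent normal nodal coefficients of variance $1/\lambda_{\min}(M_S)$. Then $\tilde R^n$ is the space of [6], and $B_S$ contains the unit ball used there. Changing the source norm increases the singular values by at most $\sqrt{\kappa(M_S)}$. We obtain (1.1) without the factor $\sqrt{\kappa(M_R)}$, as anticipated in [6, Remark 3.6].

The proof of Theorem 3.1 has two steps. Lemma 3.4 shows that $f_y$ is small at most random data whenever $y\perp R^n$, and it holds for any snapshot distribution. Lemma 3.5 uses holomorphy to pass from most data to every point of $B_S$.

**Lemma 3.4.** There is an absolute constant $c_0\ge1$ with the following property. Let $W,W_1,\dots,W_n$ be independent, identically distributed vectors in $R$. Suppose that the $j$-th eigenvalue of $\mathbb E\,W\otimes W$ is at most $\sigma_j^2$ for every $j$, and let $1\le k\le n$. With probability at least $1-e^{-k}$, every $y\in R$ with $\|y\|\le1$ and $y\perp W_1,\dots,W_n$ satisfies

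$$
\mathbb P_W\Big(|(y,W)|>\sqrt{n/k}\;\Sigma_{k,n}\Big)\le c_0\sqrt{k/n}.
$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $k$ leading eigenvectors of $\mathbb E\,W\otimes W$, or the identity if $\dim R<k$. Write

$$
a_y(w)=(y,\Pi w),\qquad b_y(w)=(y,(I-\Pi)w),\qquad \tau^2=\sum_{j>k}\sigma_j^2.
$$

Fix $\epsilon>0$ with $2\epsilon\ge\sqrt{n/k}\,\Sigma_{k,n}$, and set $\psi(t)=\min\{1,|t|/\epsilon\}$. Let $P$ denote integration against the law of $W$, and $P_n$ the average over the sample. Define

$$
Z=\sup_{\|y\|\le1}(P-P_n)\mathbf 1_{\{|a_y|>\epsilon\}}+\sup_{\|y\|\le1}(P_n-P)\psi(b_y).
$$

If $y$ is orthogonal to the sample, then $|a_y(W_i)|=|b_y(W_i)|$ for all $i$. Hence $P_n\mathbf 1_{\{|a_y|>\epsilon\}}\le P_n\psi(b_y)$, and therefore

$$
P\mathbf 1_{\{|a_y|>\epsilon\}}\le P\psi(b_y)+Z.
$$

Also $P\mathbf 1_{\{|b_y|>\epsilon\}}\le P\psi(b_y)\le\sigma_{k+1}/\epsilon$. Together these give

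$$
\mathbb P_W(|(y,W)|>2\epsilon)\le2\sigma_{k+1}/\epsilon+Z.\tag{3.2}
$$

Each set $\{|a_y|>\epsilon\}$ is a disjoint union of two half-spaces in the variable $\Pi w$. These half-spaces have VC dimension at most $k+1$. For a class of sets of VC dimension $v$, one has $\mathbb E\sup|P_n-P|\le C\sqrt{v/n}$ with $C$ absolute [22, Theorem 8.3.23]. The first supremum in $Z$ thus has mean at most $c\sqrt{k/n}$ with $c$ absolute.

For the second supremum we use symmetrization and the contraction principle [17, Theorem 4.12]. With independent random signs $\varepsilon_i$, its mean is at most

$$
\frac4\epsilon\,\mathbb E\Big\|\frac1n\sum_{i=1}^n\varepsilon_i(I-\Pi)W_i\Big\|\le\frac{4\tau}{\epsilon\sqrt n}.
$$

Replacing one $W_i$ changes $Z$ by at most $2/n$. By the bounded differences inequality, $Z\le\mathbb EZ+\sqrt{2k/n}$ with probability at least $1-e^{-k}$. On this event the right-hand side of (3.2) is at most

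$$
4\Sigma_{k,n}/\epsilon+(c+\sqrt2)\sqrt{k/n}\le(8+c+\sqrt2)\sqrt{k/n}.
$$

If $\Sigma_{k,n}>0$, choose $2\epsilon=\sqrt{n/k}\,\Sigma_{k,n}$. Otherwise let $\epsilon\downarrow0$, noting that the events on which the conclusion holds at threshold $2\epsilon$ are nested. ∎

**Lemma 3.5.** For every $x\in B_S$ there is a random point $\xi_x\in\mathcal O$ such that

$$
\log|f(x)|\le\mathbb E\log|f(\xi_x)|\tag{3.3}
$$

for every bounded holomorphic $f:\mathcal O\to\mathbb C$, and

$$
\mathbb P(\xi_x\in B)\le2e^{1/(2\varrho^2)}\,\mathbb P(\xi\in B)^{1/2}\tag{3.4}
$$

for every Borel set $B\subset X_{\mathbb C}$.

*Proof.* Let $v$ have the law of $g+ig'$ conditioned on $\|g+ig'\|<4\ell$. By Markov's inequality, this event has probability at least $1/2$. Set $\xi_x=x+\varrho v$.

For fixed $v$, the function $z\mapsto f(x+z\varrho v)$ is holomorphic near the closed unit disc. Its logarithmic modulus is subharmonic, so

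$$
\log|f(x)|\le\frac1{2\pi}\int_0^{2\pi}\log|f(x+e^{it}\varrho v)|\,dt.
$$

The law of $v$ is invariant under multiplication by $e^{it}$, and the integrand is bounded above. Taking expectations gives (3.3).

Removing the conditioning costs a factor of at most 2. The point $x+\varrho(g+ig')$ arises from $\xi$ by shifting $g$ by $h=x/\varrho$, and $\|h\|_S\le1/\varrho$. Now apply (2.1) conditionally on $g'$, followed by Jensen's inequality. This gives (3.4). ∎

*Proof of Theorem 3.1.* The second-moment operators of $\operatorname{Re}Y$ and $\operatorname{Im}Y$ are both dominated by the operator defining the $\sigma_j$. Apply Lemma 3.4 to these two vectors for each $j=k,\dots,m-1$. The total failure probability is at most $2\sum_{j\ge k}e^{-j}\le4e^{-k}$.

Outside the failure event, all $y\perp R^n$ with $\|y\|\le1$ satisfy

$$
\mathbb P_\xi(|f_y(\xi)|>\epsilon_j)\le2c_0\sqrt{j/n},\qquad\epsilon_j:=2\sqrt{n/j}\;\Sigma_{j,n},\qquad k\le j<m.
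$$

Fix such a sample, such a $y$, and $x\in B_S$. Put $F=|f_y(\xi_x)|$. By (3.4) and the definition of $\Lambda$,

$$
\mathbb P(F>\epsilon_j)\le(\Lambda j/n)^{1/4}\le u_j.
$$

The decreasing rearrangement $F^*$ of $F$ on $(0,1)$ therefore satisfies $F^*(u)\le\epsilon_j$ for $u\ge u_j$. Moreover $F^*\le M$. By (3.3),

$$
\log|f_y(x)|\le\int_0^1\log F^*(u)\,du\le u_k\log M+\sum_{j=k}^{m-1}(u_{j+1}-u_j)\log\epsilon_j.
$$

For $u\in[u_j,u_{j+1}]$ we have

$$
j\ge mu^4/2.\tag{3.5}
$$

Since $n\le2\Lambda m$, this gives $2\sqrt{n/j}\le4\sqrt\Lambda\,u^{-2}$. Consequently

$$
\sum_{j=k}^{m-1}(u_{j+1}-u_j)\log\big(2\sqrt{n/j}\big)\le\int_0^1\log\big(4\sqrt\Lambda\,u^{-2}\big)\,du=\log\big(4e^2\sqrt\Lambda\big).
$$

As $4e^2<30$, we obtain (3.1) from (2.2). The bound in expectation follows because $\mathcal E\le M$. ∎

*Proof of Corollary 3.2.* For (a), use $\Sigma_{j,n}\le\Sigma_{k,n}$ for $j\ge k$. The additional condition gives $(M/\Sigma_{k,n})^\omega\le e$.

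For (b) and (c), scale so that $A=1$. We may assume $m\ge2$, since otherwise $n<2\Lambda$ and $\mathcal E\le M\le1$ suffices.

In (b) we have $\Sigma_{j,n}\le C_\alpha j^{-\alpha}$ for $1\le j\le n$, with $C_\alpha\ge1$. By (3.5),

$$
\log\frac{\Theta_k}{30\sqrt\Lambda\,C_\alpha}\le\alpha\int_{u_k}^1\log\frac2{mu^4}\,du\le\alpha(4+\log2)-\alpha(1-u_k)\log m.
$$

Choose $k=\lceil\sqrt m\rceil$. Then $u_k\log m\le2m^{-1/8}\log m$ is bounded, so $\Theta_k\le Cm^{-\alpha}$. The term $4e^{-k}$ is also $O(m^{-\alpha})$.

In (c), choose $k=\lceil m/2\rceil$. Then $u_k\le(2/3)^{1/4}<1$ and $\Sigma_{k,n}\le Ce^{-ck^\beta/2}$. The claim follows from (a) and $\mathcal E\le M$. ∎

*Proof of Corollary 3.3.* The distance to a subspace is subadditive. The error for $T$ is thus at most the error of $\operatorname{span}\{Lg_i\}$ for $L$ plus the error of $R^n$ for $T-L$. In orthonormal bases of $S$ and $R$, the first is the spectral error of the Gaussian range finder. Its mean is at most $\mathcal B_n(L)$ by [13, Theorem 10.6]. The second is at most $M$ and obeys Theorem 3.1. ∎

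### 3.3. The stopping criterion and an a posteriori bound

**Proposition 3.6.** Under Assumption 2.1, Algorithm 1 terminates almost surely. With probability at least $1-\delta$, its output $V$ satisfies $\mathcal E(V)\le\mathtt{tol}$.

*Proof.* Almost surely the $Y_i$ are dense in the support of the law of $Y$, and the test snapshots belong to that support. This proves termination.

Put $\eta=e^{-1/\varrho^2}/(4\lambda^2)$. Suppose that a space $V$ satisfies $\mathbb P(\|Y-P_VY\|>\mathtt{tol}/e)\le\eta$. Let $y\perp V$ with $\|y\|\le1$, and let $x\in B_S$. By (3.4), $\mathbb P(|f_y(\xi_x)|>\mathtt{tol}/e)\le1/\lambda$. Then (3.3) gives

$$
\log|f_y(x)|\le\log(\mathtt{tol}/e)+\lambda^{-1}\log(eM/\mathtt{tol})=\log\mathtt{tol}.
$$

Hence $\mathcal E(V)\le\mathtt{tol}$. A fixed space with larger error therefore passes the test with probability at most $(1-\eta)^{n_t}\le\delta$.

Now condition on all $Y_i$. The events that $R^n$ passes the test increase with $n$. Their union over those $n$ with $\mathcal E(R^n)>\mathtt{tol}$ thus has probability at most $\delta$. ∎

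### 3.4. The cost of real boundary data

Suppose that only a real solver is available. In this subsection we sample

$$
\xi=\varrho\sin(\varphi)\,g,
$$

with $\varphi$ uniform on $[-\pi,\pi)$ and independent of $g$. We define $R^n$, $\sigma_j$ and $\Sigma_{k,n}$ from these real snapshots. For linear $T$, the random amplitude does not change the span.

**Theorem 3.7.**

(a) There is an absolute constant $c_1$ with the following property. Let Assumption 2.1 hold, $k\ge1$, $0<\omega<1$, and $n\ge k\exp(c_1/(\varrho\omega)^2)$. With probability at least $1-e^{-k}$,

$$
\mathcal E(R^n)\le4M^\omega\big(\sqrt{n/k}\;\Sigma_{k,n}\big)^{1-\omega}.
$$

(b) Let $1\le k\le n$, $0<\varrho\le1$, and

$$
0\le\omega<\big(1+64\varrho^2\log_2(4n/k)\big)^{-1/2}.
$$

There are finite-dimensional spaces and operators $T_\nu$, $\nu\in\mathbb N$, satisfying Assumption 2.1 with this $\varrho$ and bounds $M_\nu$, such that $\Sigma_{k,n}$ stays bounded in $\nu$ while, with probability at least $1/2$,

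$$
\mathcal E(R^n)/M_\nu^\omega\to\infty\qquad(\nu\to\infty).
$$

Thus, for $\omega\le1/2$, a bound as in (a) requires $\log(4n/k)\ge c/(\varrho\omega)^2$ with $c>0$ absolute, whatever prefactor depending on $n$ and $k$ is allowed. With complex data, Corollary 3.2(a) needs only $m\ge k\omega^{-4}$.

*Proof of (a).* We use the following Remez inequality [10]. Let $Q$ be a trigonometric polynomial of degree at most $q$. If $|Q|\le1$ on $[-\pi,\pi)$ outside a set of measure at most $s<\pi$, then $\|Q\|_\infty$ is at most the value at $\sec(s/2)$ of the Chebyshev polynomial of degree $2q$. For $s\le1$, this value is at most $4^{qs}$.

Put $s=\omega/2$, $u=16/(s\varrho)$ and $\epsilon=\sqrt{n/k}\,\Sigma_{k,n}$. Choose $c_1$ so that the hypothesis on $n$ implies $c_0\sqrt{k/n}\le e^{-2u^2}$. We work on the event of Lemma 3.4. Fix $y\perp R^n$ with $\|y\|\le1$, and $x\in B_S$. The set $B=\{w\in X:|f_y(w)|>\epsilon\}$ satisfies $\mathbb P(\xi\in B)\le e^{-2u^2}$.

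Let $J=\{t\in[-\pi,\pi):|\sin t|\ge s/16\}$. Its complement has measure at most $s/2$. For $t\in J$ we have $\|x/(\varrho\sin t)\|_S\le u$. By (2.1) and the Cauchy–Schwarz inequality,

$$
\mathbb E\,\big|\{t\in J:x+\varrho\sin(t)g\in B\}\big|
\le e^{u^2/2}\int_{-\pi}^{\pi}\mathbb P(\varrho\sin(t)g\in B)^{1/2}dt
\le2\pi e^{-u^2/2}\le\frac4u\le\frac s4.
$$

Since $\mathbb P(\|g\|\le2\ell)\ge1/2$, there is a $v\in X$ with $\|v\|\le2\ell$ for which this set of $t$ has measure at most $s/2$.

The function $h(z)=f_y(x+\varrho zv)$ is holomorphic and bounded by $M$ for $|z|<2$. It satisfies $|h(\sin t)|\le\epsilon$ outside a set of measure at most $s$. Its Taylor polynomial $h_q$ of degree $q$ differs from $h$ by at most $M2^{-q}$ on $[-1,1]$. Applying the Remez inequality to $h_q(\sin t)$ yields

$$
|f_y(x)|=|h_q(0)|\le2^{q\omega}(\epsilon+M2^{-q}).
$$

If $0<\epsilon<M$, take $q=\lceil\log_2(M/\epsilon)\rceil$. If $\epsilon=0$, let $q\to\infty$. If $\epsilon\ge M$, the claim is trivial. ∎

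*Proof of (b).* Let $N=\lceil\log_2(2n/k)\rceil$, and let $X=S=\mathbb R^N$ with the Euclidean norm. Put $r=4\varrho\ell\le4\varrho\sqrt N$.

Averaging over centres $x^0\in B_S$ shows that some ball $D=\{w:|w-x^0|<1/2\}$ has $\mathbb P(\xi\in D)\le2^{-N}\le k/(2n)$. By Markov's inequality, with probability at least $1/2$ fewer than $k$ of the $n$ sampled data lie in $D$. Define the entire maps

$$
F_\nu(w)=\cos\Big(\nu\sqrt{\textstyle\sum_l(w_l-x^0_l)^2-\frac14}\Big),\qquad
T_\nu(w)=\Big(\big(F_\nu(w)w_1^j\big)_{0\le j<k},\ \big(w_1^j\big)_{0\le j<n}\Big),
$$

with $R=\mathbb R^{k+n}$. The first block of $T_\nu$ has $k$ entries, and the second does not depend on $\nu$. By (2.3), $\Sigma_{k,n}$ is bounded in $\nu$.

For any complex vector $z$ we have $|\operatorname{Im}\sqrt{\sum z_l^2}|\le|\operatorname{Im}z|$. Applying this to $z=(w-x^0,i/2)$ shows that we may take

$$
M_\nu=C\exp\big(\nu\sqrt{r^2+1/4}\big).
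$$

Moreover $|F_\nu|\le1$ on $\mathbb R^N\setminus D$, and $F_\nu(x^0)=\cosh(\nu/2)$.

Fix a sample with fewer than $k$ data in $D$. Almost surely, the first coordinates of the data are distinct and differ from $x_1^0$. Choose a polynomial $p$ of degree less than $k$ with $p(x_1^0)=1$ that vanishes at the first coordinates of the data in $D$.

The values $F_\nu(w)p(w_1)$ at the $n$ data are then bounded in $\nu$. Interpolate them by $p_\nu(w_1)$, where $\deg p_\nu<n$. The coefficient vector $y_\nu$ of $(p,-p_\nu)$ is bounded in $\nu$ and orthogonal to $R^n$. It satisfies

$$
(y_\nu,T_\nu(x^0))=\cosh(\nu/2)-O(1).
$$

Hence $\mathcal E(R^n)\ge ce^{\nu/2}$ for large $\nu$, with $c>0$ depending on the sample. Since $N\le\log_2(4n/k)$, the hypothesis gives $\omega\sqrt{r^2+1/4}<1/2$. The claim follows. ∎

## 4. Application to semilinear elliptic equations

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain with boundary $\Gamma$, and let $\Omega_{in}\Subset\Omega$. Consider

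$$
-\operatorname{div}(a\nabla u)+\phi(u)=f_0\ \text{ in }\Omega,\qquad u=\xi\ \text{ on }\Gamma.\tag{4.1}
$$

The matrix field $a$ is measurable, bounded, symmetric and uniformly positive definite, and $f_0\in L^\infty(\Omega)$. The function $\phi$ is real analytic and nondecreasing on $\mathbb R$, with $\phi(0)=0$. Examples are $u^3$ and $\sinh u$.

We take $X=C(\Gamma)$, $R=H^1(\Omega_{in})$ and $T(\xi)=u|_{\Omega_{in}}$. Any nonzero centred Gaussian vector $g$ in $X$ is allowed. For instance, $B_S$ may consist of the traces of a ball of any radius in $H^s$, $s>d/2$, on a periodic box containing $\overline\Omega$.

**Proposition 4.1.** There are $r,M>0$ such that $T$ extends to $\mathcal O$ and, when set to zero outside $\mathcal O$, satisfies Assumption 2.1. If moreover $a=I$ and $f_0=0$, then Algorithm 1's spaces satisfy

$$
\mathbb E\,\mathcal E(R^n)\le C\exp(-cn^{1/d}),
$$

with $C,c>0$ independent of $n$.

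*Proof. Real solutions.* Write $\mathcal A=-\operatorname{div}(a\nabla\cdot)$. We use the maximum principle and the global bounds of [11, Chapter 8].

The $\mathcal A$-harmonic extension $H$ of Lipschitz data extends to an operator $C(\Gamma)\to L^\infty(\Omega)$ of norm one. By Caccioppoli's inequality, it is also bounded into $H^1(\Omega_{in})$. For $0\le b\in L^\infty$, let $G_b$ be the inverse of $\mathcal A+b$ with zero boundary values. Then $|G_bF|\le G_0|F|\le C_0\|F\|_\infty$.

A solution of (4.1) means $u=H\xi+w$, where $w\in H_0^1\cap L^\infty$ and $\mathcal Aw+\phi(H\xi+w)=f_0$. If $\phi$ is truncated outside a large interval, monotone operator theory gives a unique solution. Testing with $(\pm w-\|\xi\|_X-G_0|f_0|)^+$ gives

$$
\|w\|_\infty\le\|\xi\|_X+C_0\|f_0\|_\infty,
$$

so the truncation is inactive. In particular, the solutions with $\xi\in B_S$ take values in one compact interval. Near this interval $\phi$ is holomorphic.

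*Complex perturbations.* Fix $\xi\in B_S$ with solution $u$. Put $b=\phi'(u)\ge0$ and $Q(v)=\phi(u+v)-\phi(u)-bv$. The function $u+v$ solves (4.1) with data $\xi+\zeta$ if

$$
v=H\zeta-G_b\big(bH\zeta+Q(v)\big).
$$

On the complex ball $\|v\|_\infty\le\theta$, for small $\theta$, the map $Q$ has Lipschitz constant at most $C_1\theta$, uniformly in $\xi$. Choose $\theta$ and $r$, independently of $\xi$, with

$$
C_0C_1\theta\le\tfrac12,\qquad(1+C_0\|b\|_\infty)\,r\le\theta/2.
$$

For $\|\zeta\|<r$, the right-hand side is then a contraction of this ball. Its fixed point is a uniform limit of iterates holomorphic in $\zeta$, and is therefore holomorphic. For real $\zeta$ it gives the real solution, by uniqueness.

If two balls with real centres overlap, their intersection is convex and contains an open set of real points. The local extensions therefore agree on it. Finally,

$$
u+v=H(\xi+\zeta)+G_0\big(f_0-\phi(u+v)\big)
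$$

shows that the extension is holomorphic and bounded with values in $H^1(\Omega_{in})$.

*Decay of the singular values.* Let $a=I$ and $f_0=0$. We use the classical majorant argument for interior analyticity, keeping its constants uniform. Each complex solution $u$ constructed above is smooth in $\Omega$. There is one constant $D$ with $|u|\le D$ and $|\phi^{(j)}(u)|\le j!\,D^{j+1}$ for all $j\ge0$.

Put $\rho(x)=\min\{1,\operatorname{dist}(x,\Gamma)\}$. For a unit direction $\mathbf v$, define

$$
p_j=\sup_\Omega\rho^j|\partial_{\mathbf v}^ju|/j!,\qquad q_j=\sup_\Omega\rho^j|\partial_{\mathbf v}^j\phi(u)|/j!.
$$

On a ball $B$ with centre $x$ and radius $h$, the interior gradient estimate [11, Theorem 3.9] reads

$$
|\nabla w(x)|\le C\big(h^{-1}\sup_B|w|+h\sup_B|\Delta w|\big).
$$

Apply it to $w=\partial_{\mathbf v}^ju$ with $h=\rho(x)/(j+2)$. On this ball $\rho^{-j}\le e\,\rho(x)^{-j}$, so

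$$
p_{j+1}\le C_2(p_j+q_j).
$$

By the Faà di Bruno formula, $q_j$ is at most the coefficient of $z^j$ in $\sum_{l\ge0}D^{l+1}(\sum_{i=1}^jp_iz^i)^l$. By induction, $p_j$ for $j\ge1$ is at most the $j$-th Taylor coefficient of the solution of

$$
\Psi=C_2z\Big(D+\Psi+\frac D{1-D\Psi}\Big),\qquad\Psi(0)=0.
$$

This solution is analytic near zero by the implicit function theorem. Hence $p_j\le C_3^{j+1}$, uniformly in $u$ and $\mathbf v$. By polarization, all derivatives of order $j$ are bounded by $j!\,C_4^{j+1}$ on a fixed neighbourhood of $\overline{\Omega_{in}}$.

Cover $\overline{\Omega_{in}}$ by finitely many sufficiently small balls, and fix a subordinate smooth partition of unity. Its products with polynomials of degree at most $q$ span a real space of dimension $O(q^d)$. Taylor expansion shows that this space approximates the real and imaginary parts of every snapshot in $H^1(\Omega_{in})$ to within $C2^{-q}$.

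By (2.3), $\sigma_j\le C\exp(-cj^{1/d})$. Corollary 3.2(c) completes the proof. ∎

## 5. Conclusions

The a priori theory of the randomized range finder extends from linear transfer operators to those that are holomorphic and bounded near the source ball. With complex Gaussian boundary data, the worst-case error inherits every algebraic rate faster than $j^{-1/2}$ from the snapshot singular values, and it can be certified by independent test solves. Real data with random amplitude also work, but need exponentially more oversampling for the same exponent.

We have not optimized the power $1/4$ in Theorem 3.1 or the dependence on $\varrho$. The constant $\Lambda$ is uniform under mesh refinement only if $r/\ell$ stays bounded below. In Section 4 this calls for random data smoother than white noise. Removing that restriction, and treating nonanalytic nonlinearities, remain open.
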